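# Peak-Limited Backoff Cannot Raise the One-Nat Stability Limit of Poisson Multi-access Communication with Random Coding and Independent Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian random coding and independent decoding, a multi-access system that admits every message at once is stable only up to one nat per channel use, whatever the received powers. We ask whether transmitters can do better without a scheduler, by backing off and varying their power. Arrivals are Poisson, power is peak limited, and a transmitter hears only the signal to stop. For the Telatar–Gallager service model we prove three results. (1) Above the one-nat limit the backlog grows linearly under every backoff policy that has finitely many received power levels and geometric or uniform waiting times whose laws are common to all messages. The instability of all backoff protocols on the collision channel is a special case. (2) If the transmitters know the parity of the slot number, sufficiently long equal-power messages can be carried at any rate below $\frac12+\frac1{2e}\ln(1+\Gamma)$ nats per channel use, where $\Gamma$ is the peak SNR. (3) Without such a clock, no acknowledgement-based policy of any form is stable above the limit, provided the quasi-static fades are unknown to the transmitters and deep fades are not exponentially rare, as in Nakagami or log-normal fading.

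## I. Introduction

A receiver that decodes each Gaussian-coded message separately, treating the others as noise, extracts about one nat per channel use when many comparable signals overlap. Telatar and Gallager [1] turned this into a stability threshold. In their processor-sharing model, a message transmits until its accumulated random-coding exponent meets a service requirement.

Sayee and Mukherji [2] added quasi-static fading and a scheduler that allows at most $\mathsf K$ simultaneous transmissions. As $\mathsf K\to\infty$, which corresponds to immediate access, their stability region no longer depends on the received powers. For long messages its boundary is at one nat per channel use. By contrast, $\mathsf K=1$ supports $\ln(1+\Gamma)$ nats at SNR $\Gamma$. AlAmmouri, Andrews and Baccelli [3] later showed, in a low-SINR model, that the immediate-access threshold is also unaffected by path loss and by fractional power control. In these immediate-access results a message keeps one power throughout its stay.

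At high SNR there is thus much to gain from limiting the number of simultaneous transmissions, and the usual way to do so without a scheduler is backoff. In this paper each message follows a random power sequence, which may include silences, until it is told to stop. Such policies are called *acknowledgement-based*. We assume Poisson arrivals and a peak power limit.

Our main result is that backoff recovers none of the gain. The waiting times may be geometric or uniform, with any sequence of means common to all messages. The power of each transmission may be chosen between two positive constants. Above the threshold of [2], every such policy has a linearly growing backlog.

We then show that one shared bit, the parity of the slot number, recovers a constant fraction of $\ln(1+\Gamma)$ for long equal-power messages. Finally, we extend the converse to all acknowledgement-based policies when the transmitters do not know their fades and deep fades are sufficiently likely. For arbitrary policies with finitely many received power levels we prove less: stability above the threshold would force heavy-tailed busy periods. All the converses concern the service model of [1], [2], and not arbitrary codes.

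The closest earlier results are for packet channels. Ghez, Verdú and Schwartz [4] showed that ALOHA with a fixed retransmission probability is limited by the throughput of a very crowded slot. On the collision channel, Kelly and MacPhee [5] proved that backoff slower than exponential is unstable. Aldous [6] proved the same for binary exponential backoff and conjectured it for every backoff sequence. Goldberg and Lapinskas [7] recently proved this conjecture, and their theorem is a special case of ours (Corollary 3.2). On the Gaussian channel, overlapping transmissions are not lost and the threshold is positive. Moreover, the interference needed to hold a message back grows with the energy it has spent.

We borrow two ideas from this literature. One is the comparison with a Poisson system whose channel is jammed [5], [6]. The other is the observation in [7] that messages in long waits supply noise which restores a jam after it lapses. We combine these with a count of unfinished work and an induction that removes artificial noise one layer at a time.

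Section II sets up the model and two basic lemmas. Section III treats backoff policies, Section IV treats policies with a periodic clock, and Section V gives the outer bound for general policies.

## II. Modeling and Analysis

Slots are numbered $t=0,1,\dots$, and powers are measured in units of the noise power. In [2], a message with alphabet size $M$ and tolerable error probability $P_e$ has service requirement $S=\rho\ln M-\ln P_e$, where $0<\rho\le1$. Received at power $P$ against interference $I$, it earns $\rho\ln(1+P/((1+\rho)(1+I)))$ in a slot. We multiply both quantities by $(1+\rho)/\rho$, so that they become

$$
s=\frac{1+\rho}{\rho}S,\qquad f_\rho(P,I)=(1+\rho)\ln\Big(1+\frac{P}{(1+\rho)(1+I)}\Big).
$$

The converses hold for any service quantum $f$ such that

$$
0\le f(P,I)\le \frac{P}{1+I},\qquad f\text{ is nonincreasing in }I. \tag{1}
$$

This includes $f_\rho$ and the mutual information $\ln(1+P/(1+I))$.

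The numbers of messages born in the slots are independent Poisson variables with mean $\lambda$. The messages carry i.i.d. *marks* $(s,P(0),P(1),\dots)$, with

$$
0<\underline s\le s\le\bar s,\qquad 0\le P(a)\le\Gamma .
$$

A message born in slot $b$ is received at power $P(t-b)$ in slot $t\ge b$. It leaves at the end of the first slot in which its accumulated service reaches $s$. The law of the mark describes the message classes, the fading and the policy together. The receiver knows each power sequence, as part of the codebook.

The *load* is $R=\lambda\mathbb Es$. The immediate-access stability condition of [2] reads $R<1$.

The system starts empty. Let $\mathsf B$ be the least $t\ge1$ such that it is empty at the end of slot $t-1$. The policy is *stable* if $\mathbb E\mathsf B<\infty$.

Let $I_t$ be the total power received in slot $t$. In the proofs we sometimes add an artificial *background* power, which is then included in $I_t$. A message of power $P$ earns $f(P,I_t-P)$. By (1), the total service in the slot is at most $I_t/(1+(I_t-\Gamma)^+)$, and hence at most $c(I_t)$, where

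$$
c(I)=1+\frac{\Gamma}{1+(I-\Gamma)^+}. \tag{2}
$$

The function $c$ is nonincreasing, is at most $1+\Gamma$, and tends to $1$.

We say that the system *saturates* if $t^{-1}\sum_{u<t}c(I_u)\to1$ almost surely. Let $U_t$ be the total residual requirement after $t$ slots. By the law of large numbers, saturation implies

$$
\liminf_{t\to\infty}U_t/t\ge R-1\quad\text{almost surely}. \tag{3}
$$

If $R>1$, the system then empties only finitely often and is not stable.

We use two facts about Poisson processes [8]. The first is the Harris–FKG inequality: events that are preserved by adding points are positively correlated. The second concerns the sum $Z$, over the points, of a function with values in $[0,v]$:

$$
\Pr(Z\le \mathbb EZ-y)\le\exp\big(-y^2/(2v\,\mathbb EZ)\big),\qquad y>0. \tag{4}
$$

This is Chernoff's bound combined with $e^{-z}\le1-z+z^2/2$ for $z\ge0$.

Write $\mathcal E(a)=\sum_{a'<a}P(a')$ for the energy of a mark before age $a$. Let $a_0$ be the least age with $\Pr(P(a_0)>0)>0$.

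**Lemma 2.1.** *Let the messages of a system $\mathcal A'$ be a subset of those of a system $\mathcal A$, all born in slot $t_0$ or later. Suppose that in each slot of $[t_0,t_1)$ the background of $\mathcal A'$ is at most the background of $\mathcal A$ plus the power received in $\mathcal A$ from messages outside the subset. Then, throughout $[t_0,t_1)$, every message present in $\mathcal A'$ is present in $\mathcal A$, and $I'_t\le I_t$.*

**Lemma 2.2.** *Let $R>1$. There are $G_0,\sigma>0$ with the following property. Let $G(t)\ge G_0$ be nondecreasing, with $G(\lfloor t/2\rfloor)/G(t)\to1$ and $\mathcal E(a)/G(a)\to\infty$ in probability. Then there is $C>0$ such that, for all $T$,*

$$
\Pr\big(I_t\ge G(t)\text{ for }a_0\le t<T\big)\ge C\prod_{t<T}\big(1-e^{-\sigma G(t)}\big).
$$

*Proof of Lemma 2.1.* Use induction on $t$. If $I'_u\le I_u$ in all earlier slots, then by (1) a message still present in $\mathcal A'$ has earned at least as much there as in $\mathcal A$. So it is present in $\mathcal A$. Adding the powers gives $I'_t\le I_t$. ∎

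*Proof of Lemma 2.2.* Choose $\theta\in(0,1)$ with $(1-\theta)^2R>1$, and put

$$
G_0=\frac{\Gamma}{(1-\theta)^2R-1},\qquad \sigma=\frac{\theta^2}{2\Gamma}.
$$

Summing over all messages $i$ born by slot $t$, whether present or not, define

$$
Z_t=\sum_i P_i(t-b_i)\,\mathbf 1\{\mathcal E_i(t-b_i)<s_iG(b_i)\}.
$$

Suppose that $Z_t\ge G(t)+\Gamma$ for $a_0\le t<T$. We claim that $I_t\ge Z_t$ for all $t<T$. Assume this for the earlier slots, and consider a message counted in $Z_t$. Whenever it transmitted before slot $t$, it saw interference at least $G(b_i)$. It has therefore earned at most $\mathcal E_i(t-b_i)/G(b_i)<s_i$ and is still present. This proves the claim.

The events $\{Z_t\ge G(t)+\Gamma\}$ are preserved by adding messages. So the probability in the lemma is at least the product of their probabilities over $a_0\le t<T$. Each factor is positive, because arbitrarily many messages born in slot $t-a_0$ may make their first transmission in slot $t$.

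Put $u=\lfloor t/2\rfloor$. Messages of age less than $u$ have $G(b_i)\ge G(u)$, so

$$
\mathbb EZ_t\ge\lambda\,\mathbb E\sum_{a<u}P(a)\mathbf 1\{\mathcal E(a)<sG(u)\}\ge\lambda\,\mathbb E\min\{\mathcal E(u),sG(u)\}.
$$

By bounded convergence, the right side is $(R+o(1))G(t)$. For large $t$ we thus have

$$
(1-\theta)\mathbb EZ_t\ge(1-\theta)^2RG(t)\ge G(t)+\Gamma .
$$

Then (4) gives $\Pr(Z_t<G(t)+\Gamma)\le e^{-\sigma\mathbb EZ_t}\le e^{-\sigma G(t)}$. The finitely many earlier factors are absorbed in $C$. ∎

## III. Stability for Backoff Policies

A *backoff policy* is specified by an arbitrary sequence $p_0,p_1,\dots$ in $(0,1]$. After $j$ transmissions a message performs wait $j$, whose last slot carries its next transmission. The waits are independent of each other and of the message class. The length of wait $j$ is either geometric with parameter $p_j$, or uniform on $\{1,\dots,1/p_j\}$ with $1/p_j$ an integer.

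The received power of a transmission lies in $[\gamma,\Gamma]$, where $\gamma>0$. It may depend in any way on the class, the fade and the message's own past. The choice $p_j\equiv1$ with constant power is immediate access.

The proof needs only one property of these policies. Define the *predicted power*

$$
\bar P(a)=\mathbb E[P(a)\mid s,P(0),\dots,P(a-1)].
$$

Call a policy *diffuse* if for every $\eta>0$ there is $\delta>0$ such that, for infinitely many integers $T$,

$$
\Pr\big(\bar P(a)\ge\delta/T\text{ for all }0\le a<T\big)\ge1-\eta. \tag{5}
$$

For example, any policy with $\bar P(a)\ge\delta/(a+1)$ is diffuse. This covers bounded power ramping, and powers or transmission probabilities that decay like $1/a$.

**Lemma 3.1.**

*(a) Every backoff policy is diffuse.*

*(b) For a diffuse policy, $a_0=0$ and $\mathcal E(a)\to\infty$ almost surely.*

Now fix a diffuse policy with $R>1$. Put

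$$
\epsilon=\frac{R-1}{3},\qquad \eta=\frac{\epsilon}{2\lambda\bar s},\qquad m=\Big\lceil\frac{2+\Gamma}{\epsilon}\Big\rceil .
$$

Take $\delta$ from (5) for this $\eta$, and put

$$
\mu=\frac{\delta}{2(m+1)\bar s},\qquad \beta=\min\Big\{\frac\mu2,\ \frac{\mu}{4(\mu+\Gamma)}\Big\}.
$$

A *layer* of background adds power $\beta$ with probability $\beta$, independently in each slot. Let $\mathcal A_n$ be the system with $n$ independent layers, started empty, and let $I_t^n$ be its total power. The original system is $\mathcal A_0$.

**Lemma 3.2.** *The sequence $\mathbb Ec(I^n_t)$ is nonincreasing in $t$. Its limit $\psi_n\ge1$ tends to $1$ as $n\to\infty$. For every $x>\psi_n$ there is $\kappa>0$ such that, for all large $\tau$,*

$$
\Pr\Big(\sum_{t<\tau}c(I_t^n)>x\tau\Big)\le e^{-\kappa\tau}. \tag{6}
$$

**Lemma 3.3.** *If $\psi_{n+1}<1+\epsilon$, then $\psi_n\le\psi_{n+1}$.*

**Theorem 3.1.** *Let $f$ satisfy (1) and let $R>1$. Under every diffuse policy, and in particular under every backoff policy, the system saturates. Hence its backlog grows linearly as in (3), and it is not stable.*

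Lemma 3.3 is the main step. Once the system is jammed, its backlog generates the missing layer, and the jam fails only with probability exponentially small in the time scale $T$. By Lemma 2.2, a jam starts with probability $e^{-o(T)}$. Starts therefore far outnumber failures.

*Proof of Lemma 3.1.* (a) During wait $i$, the conditional probability of transmitting in the current slot is at least $p_i$. Hence $\bar P(a)\ge\gamma p_i$. If $\inf_ip_i>0$, this gives (5).

Otherwise there are indices $j$ with $p_j=\min_{i\le j}p_i$ and $p_j$ arbitrarily small. For such $j$ put $T=\lfloor\eta/p_j\rfloor\ge1$. Wait $j$ has length at most $T$ with probability at most $Tp_j\le\eta$. If it is longer, then at every age $a<T$ the message is in some wait $i\le j$. In that case $\bar P(a)\ge\gamma p_j\ge\gamma\eta/(2T)$.

(b) Taking $\eta<1$ in (5) shows that $a_0=0$. For any $\eta$, with probability at least $1-\eta$ the event in (5) occurs for infinitely many $T$. Each occurrence with $T\ge2$ gives $\sum_{T/2\le a<T}\bar P(a)\ge\delta/3$. Since $\eta$ is arbitrary, $\sum_a\bar P(a)=\infty$ almost surely. By Lévy's extension of the Borel–Cantelli lemma, a series of uniformly bounded nonnegative terms diverges almost surely where the series of their conditional means does. So $\sum_aP(a)=\infty$. ∎

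*Proof of Lemma 3.2.* Delete the messages born in slot $0$ and apply Lemma 2.1. This shows that $I^n_{t+1}$ stochastically dominates $I^n_t$, which gives the monotonicity. The background alone tends to infinity in probability as $n\to\infty$, so $\psi_n\to1$.

Choose $\ell$ with $\sum_{t<\ell}\mathbb Ec(I^n_t)<x\ell$. Cut time into intervals of length $\ell$, and restart the system empty in each. By Lemma 2.1 this can only increase $c(I^n_t)$. The sums over the intervals are now i.i.d. and bounded, with mean less than $x\ell$. An incomplete last interval contributes at most $(1+\Gamma)\ell$. Hoeffding's inequality gives (6). ∎

*Proof of Lemma 3.3.* Fix $x$ with $\psi_{n+1}<x\le1+\epsilon$. It suffices to prove $\psi_n\le x$. We work in $\mathcal A_n$.

Let $T$ be a large integer satisfying (5), and put $\tau=\lfloor T/(m+1)\rfloor$. Cut time into *blocks* of $\tau$ slots. Call a message *regular* if its mark satisfies the event in (5). Call a block *good* if

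- (i) the sum of $c(I_t)$ over the block is at most $x\tau$, and
- (ii) the regular messages born in the block have total requirement at least $(R-\epsilon)\tau$.

In any slot, call a message *old* if it is present and was born before the current block. Let $Y_t$ be the total power of the old messages in slot $t$, and let $\bar Y_t$ be the sum of their predicted powers.

**Step 1. If blocks $k-m,\dots,k-1$ are good, then $\bar Y_t\ge\mu$ throughout block $k$.**

The regular messages born in these $m$ blocks require at least $m(R-\epsilon)\tau$ in total. By the end of block $k$ they have received at most $mx\tau+(1+\Gamma)\tau$. Since $R-\epsilon-x\ge\epsilon$, their residual requirement is then at least

$$
(m\epsilon-1-\Gamma)\tau\ge\tau .
$$

So at least $\tau/\bar s$ of them are present throughout block $k$. Their ages are less than $(m+1)\tau\le T$, so each has predicted power at least $\delta/T$. As $\tau\ge T/(2(m+1))$, we get $\bar Y_t\ge\mu$.

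**Step 2. Failures are exponentially rare.**

Let $D_k$ be the event that block $k$ violates (ii). Let $F_k$ be the event that $\bar Y_t\ge\mu$ throughout block $k$ and yet the block violates (i). We claim that there is $\kappa>0$, independent of $k$ and $T$, such that for large $T$

$$
\Pr(D_k)\le e^{-\kappa\tau},\qquad \Pr(F_k)\le e^{-\kappa\tau}. \tag{7}
$$

The load of the regular messages lies between $R-\lambda\bar s\eta=R-\epsilon/2$ and $R$. Thus (4) gives $\Pr(D_k)\le\exp(-\epsilon^2\tau/(8\bar sR))$.

For $F_k$, let $t_0$ be the first slot of block $k$. Introduce independent uniform variables $V_t$ on $[0,1]$. For $t$ in the block, let $\mathcal G_t$ be generated by:

- the whole background, and all messages born from slot $t_0$ on, with their complete marks;
- the birth slots and requirements of the earlier messages, and their power sequences up to slot $t-1$;
- the variables $V_u$ with $u<t$.

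The set of old messages in slot $t$ is $\mathcal G_t$-measurable. Given $\mathcal G_t$, their powers in slot $t$ are independent, lie in $[0,\Gamma]$, and have the predicted powers as means. Hence $Y_t$ has conditional mean $\bar Y_t$ and conditional second moment at most $\bar Y_t^2+\Gamma\bar Y_t$. On $\{\bar Y_t\ge\mu\}$ we have $\beta\le\bar Y_t/2$, and the Paley–Zygmund inequality gives

$$
q_t:=\Pr(Y_t\ge\beta\mid\mathcal G_t)\ge\frac{\bar Y_t}{4(\bar Y_t+\Gamma)}\ge\beta .
$$

Define

$$
\zeta_t=\begin{cases}\mathbf 1\{Y_t\ge\beta,\ V_t\le\beta/q_t\}&\text{if }\bar Y_t\ge\mu,\\ \mathbf 1\{V_t\le\beta\}&\text{otherwise.}\end{cases}
$$

Then $\Pr(\zeta_t=1\mid\mathcal G_t)=\beta$, and the earlier $\zeta_u$ are $\mathcal G_t$-measurable. So the $\zeta_t$ are i.i.d. and independent of $\mathcal G_{t_0}$.

Form an auxiliary system from the messages born in block $k$, the $n$ given layers, and the further layer $\beta\zeta_t$. It has the law of the first $\tau$ slots of $\mathcal A_{n+1}$. On $F_k$ we have $\beta\zeta_t\le Y_t$ throughout the block. By Lemma 2.1 the total power of the auxiliary system is then at most $I_t$, so it too violates (i). Applying (6) to $\mathcal A_{n+1}$ completes the proof of (7).

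**Step 3. Jams start more often than they fail.**

Since $x>1$, we can choose a constant $G\ge G_0$ with

$$
c(G)\le x,\qquad (1-e^{-\sigma G})^m\ge e^{-\kappa/4}.
$$

Partition the blocks into consecutive *groups* of $m$. Say that a group *ignites* if the messages born in it, run alone and without background, have total power at least $G$ in all its $m\tau$ slots. Different groups ignite independently. By Lemmas 2.2 and 3.1(b), each does so with probability at least $Ce^{-\kappa\tau/4}$, where $C>0$ does not depend on $T$. By Lemma 2.1, all blocks of an ignited group satisfy (i).

Consider the first $N=\lceil e^{\kappa\tau/2}\rceil$ groups. Except with probability at most

$$
\exp(-Ce^{\kappa\tau/4})+2mNe^{-\kappa\tau}, \tag{8}
$$

one of them ignites and no $D_k$ or $F_k$ occurs in their blocks. In that case the ignited group consists of $m$ good blocks. By Step 1 and induction, so does every later group among these $N$.

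The bound (8) tends to $0$ as $T\to\infty$ through the values satisfying (5). Thus the last block is good with probability $1-o(1)$, and the average of $\mathbb Ec(I_t)$ over it is at most $x+o(1)$. By Lemma 3.2 this average is at least $\psi_n$. Hence $\psi_n\le x$. ∎

*Proof of Theorem 3.1.* By Lemma 3.2, $\psi_n<1+\epsilon$ for all large $n$. For such $n$, repeated use of Lemma 3.3 gives $\psi_0\le\psi_1\le\dots\le\psi_n$. Letting $n\to\infty$ gives $\psi_0=1$. Saturation follows from (6), the Borel–Cantelli lemma and $c\ge1$. ∎

**Corollary 3.1.** *Let $f=f_\rho$, with finitely many service requirements and positive received power levels. Some backoff policy is stable if $R<1$, and none is stable if $R>1$.*

**Corollary 3.2 (Goldberg and Lapinskas [7]).** *On the collision channel, no backoff protocol is stable at any arrival rate $\lambda>0$.*

The stable policy in Corollary 3.1 is immediate access, as in [1], [2]. Its stability also follows from Lemma 4.1 below.

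For Corollary 3.2, take $f(P,I)=P\,\mathbf 1\{I=0\}$, which satisfies (1), and take $s=\gamma=\Gamma>1/\lambda$. A message then leaves exactly when it transmits alone, and $R>1$.

Some assumption on the arrivals is needed in Theorem 3.1. If at most one message is born per slot and $f(\Gamma,0)\ge s$, then immediate access at power $\Gamma$ keeps the system empty even when $R>1$.

## IV. Stability for Policies with a Periodic Clock

In this section the transmitters also know the slot number modulo an integer $r\ge2$. Slots form *frames* of length $r$, and returns to the empty state are counted at the ends of frames. We take $f=f_\rho$. With $N_x$ a Poisson variable of mean $x$, define

$$
g(x)=x\,\mathbb Ef_\rho(\Gamma,\Gamma N_x),\qquad \Theta=\sup_{x>0}g(x).
$$

The function $g$ is the familiar throughput of random on–off access with incremental redundancy (compare [9]). The clock lets us protect it from the backlog, by giving old and new messages different slots. A global clock is used for a similar separation on the collision channel in [10].

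**Lemma 4.1.** *Let messages with requirements at most $\bar s$ transmit in every slot, with powers in $[\gamma,\Gamma]$. Suppose that at most $A_k$ messages, of total requirement at most $X_k$, arrive in slot $k$. Let $(A_k,X_k)$ be stationary and finitely dependent, with all exponential moments finite and $\mathbb EX_k<1$. Then the mean number of messages present is bounded in time.*

**Theorem 4.1.** *Let all messages have requirement $s$ and use only the received powers $0$ and $\Gamma$. Fix*

$$
0<R<\frac1r+\Big(1-\frac1r\Big)\Theta .
$$

*For every sufficiently large $s$, some policy that uses the slot number modulo $r$ is stable at arrival rate $\lambda=R/s$ and keeps the mean number of messages bounded.*

*Proof of Lemma 4.1.* Choose $\eta>0$ such that $J_k=X_k+\eta A_k$ has mean less than $1-\eta$. As in [2], we pad the residual requirements. Let $L_k$ be the sum of (residual requirement $+\,\eta$) over the messages present just after the arrivals of slot $k$.

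We have $P/(1+I+P)\le f_\rho(P,I)\le P/(1+I)$. So there is $N_0$ such that, with at least $N_0$ messages present, every quantum is at most $\eta$ and the quanta sum to at least $1-\eta$. Service then reduces $L_k$ by at least $1-\eta$, since a departing message also removes its padding. With fewer messages, $L_k\le v_0:=N_0(\bar s+\eta)$. Therefore

$$
L_k\le\max\{L_{k-1}-(1-\eta),\,v_0\}+J_k .
$$

Iterating gives

$$
L_k\le v_0+\sup_{j\ge0}\big[J_k+\dots+J_{k-j}-j(1-\eta)\big].
$$

Split $(J_i)$ into finitely many i.i.d. subsequences and apply Chernoff's bound to each. This shows that the supremum has finite mean, which by stationarity does not depend on $k$. The number of messages is at most $L_k/\eta$. ∎

In both of our uses of this lemma, a bounded mean implies stability. At any time there are at most $N_1$ messages with probability at least $1/2$, for a suitable constant $N_1$. They all leave within a fixed time if nothing arrives meanwhile. So the probability of being empty is bounded away from zero, and the renewal theorem gives a finite mean return time.

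*Proof of Theorem 4.1.* Choose $x$ with $R<1/r+(1-1/r)g(x)$. Put

$$
d=\lceil s^2\rceil,\qquad q=\frac{x}{r\lambda d},
$$

so that $q\to0$ as $s\to\infty$. Call the last slot of each frame the *overflow* slot and the others *ordinary*.

A new message starts at the next frame boundary. For $d$ frames it transmits in each ordinary slot independently with probability $q$. If it is still present after that, it transmits in every overflow slot and in no other.

Extend the arrivals to negative times, and imagine that every message makes all its transmissions in ordinary slots without ever leaving. Let $Y$ be the service that a message earns in ordinary slots under this larger interference. In the real system it reaches the overflow slots, if at all, with residual requirement at most $(s-Y)^+$.

For a typical message, the other messages form an independent copy of the Poisson process, by the Mecke formula [8]. The number of them transmitting in an ordinary slot is Poisson with mean $r\lambda dq=x$. The message itself makes on average $w=(r-1)dq=(1-1/r)xs/R$ ordinary transmissions. Hence

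$$
\mathbb EY=s\,(1-1/r)\,g(x)/R .
$$

The numbers of interferers in two distinct ordinary slots can be written as $N'+N^*$ and $N''+N^*$. Here the three variables are independent and Poisson, and $\mathbb EN^*\le xq$. The two quanta lie in $[0,\Gamma]$ and are independent given $N^*$. Their covariance is therefore at most $\Gamma^2\Pr(N^*>0)\le\Gamma^2xq$. It follows that

$$
\operatorname{Var}Y\le w\Gamma^2+w^2\Gamma^2xq=o(s^2).
$$

Consequently, as $s\to\infty$,

$$
r\lambda\,\mathbb E(s-Y)^+\longrightarrow r\big(R-(1-1/r)g(x)\big)^+<1 . \tag{9}
$$

Let $A_k$ be the number of messages that start in frame $k-d$, and let $X_k$ be the sum of $(s-Y)^+$ over them. This sequence is stationary and finitely dependent, $A_k$ is Poisson, and $X_k\le sA_k$. By (9), $\mathbb EX_k<1$ for large $s$.

Lemma 4.1, applied to the overflow slots, bounds the mean number of messages that use them. The mean number of other messages is at most $r\lambda(d+1)$. Stability follows as explained above. ∎

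**Corollary 4.1 (Capacity Interpretation).** *Fix $P_e$ and the peak SNR $\Gamma$, with one message class and no fading. Consider the supremum of the stable nat arrival rates $\lambda\ln M$ over $M$, $\rho$ and the policy.*

*(a) For backoff policies it equals $1$, for every $\Gamma>0$.*

*(b) For policies that know the parity of the slot number it is at least $\frac12+\frac1{2e}\ln(1+\Gamma)$.*

Indeed, $s\ge\ln M$, and $s/\ln M\to1$ when $M\to\infty$ and then $\rho\to0$. Part (a) now follows from Theorem 3.1 and Corollary 3.1. Part (b) follows from Theorem 4.1 with $r=2$, since $\Theta\ge g(1)\ge e^{-1}\ln(1+\Gamma)$.

The bound in (b) exceeds $1$ for $\Gamma\ge15$. It is always at least the fraction $1/(2e)$ of the rate $\ln(1+\Gamma)$ that the scheduler of [2] attains with $\mathsf K=1$.

## V. An Outer Bound for General Policies

We return to policies without a clock, and no longer assume that they are diffuse. The power sequence may have any law. In particular it may contain long deterministic silences. The quantum $f$ is any function satisfying (1).

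**Theorem 5.1.** *Let $R>1$, and suppose that $\mathcal E(a)/\ln a\to\infty$ in probability. Then $I_t\to\infty$ almost surely, and the system saturates.*

*Proof.* Apply Lemma 2.2 with $G(t)=\max\{G_0,(2/\sigma)\ln(t+2)\}$. The infinite product is positive, so $I_t\to\infty$ with positive probability.

For $b\ge0$, consider the event that the total power tends to infinity in the system formed by the messages born from slot $b$ on. These events are shifts of one event of positive probability. The arrivals are i.i.d. over slots, so by ergodicity one of them occurs almost surely. Lemma 2.1 finishes the proof. ∎

This is a Gaussian counterpart of the criterion of Kelly and MacPhee [5]. The next corollary shows that deep fades force every stable policy to meet its energy hypothesis.

**Corollary 5.1.** *Let $P(a)=HQ(a)$, where the transmit powers $Q(a)$ are bounded by a constant. Let the fade $H>0$, which may be unbounded, be independent of $(s,Q(0),Q(1),\dots)$. Suppose that*

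$$
y\ln\Pr(H<y)\to0\quad\text{as }y\downarrow0. \tag{10}
$$

*Then no acknowledgement-based policy is stable at any load $R>1$.*

Condition (10) holds for Rayleigh, Rician, Nakagami and log-normal fading. It fails for finitely many fade levels, where we have the following weaker statement.

**Corollary 5.2.** *Let all received powers lie in $\{0\}\cup[\gamma,\Gamma]$, with $\gamma>0$. If an acknowledgement-based policy is stable at a load $R>1$, then there is a constant $C$ such that*

$$
\Pr(\mathsf B>a)\ge\exp\big(-C(\ln a)^2\ln\ln a\big)
$$

*for infinitely many $a$. In particular, $\mathbb E\exp(\mathsf B^{\alpha})=\infty$ for every $\alpha>0$.*

*Proof of Corollary 5.1.* Suppose the policy is stable, and let $\mathcal E_Q(a)=\sum_{a'<a}Q(a')$. We first show that $\mathcal E_Q(a)/\ln a\to\infty$ in probability.

If not, there are $A,\eta>0$ and infinitely many $a$ with $\Pr(\mathcal E_Q(a)\le A\ln a)\ge\eta$. By (1), a message earns at most $H\mathcal E_Q(a)$ in its first $a$ slots. Considering one message born in slot $0$ and using (10), we get, for these $a$,

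$$
\Pr(\mathsf B>a)\ge(1-e^{-\lambda})\,\eta\,\Pr\Big(H<\frac{\underline s}{A\ln a}\Big)=a^{-o(1)} .
$$

This contradicts $\mathbb E\mathsf B<\infty$.

Now choose $h$ with $R\Pr(H\le h)>1$, and delete the messages with $H>h$. The remaining system has bounded received powers and satisfies the hypotheses of Theorem 5.1. It therefore empties only finitely often. Lemma 2.1 does not use the bound on the powers, so the same is true of the full system. This contradicts stability. ∎

*Proof of Corollary 5.2.* By Theorem 5.1, there are $A,\eta>0$ and infinitely many $a$ with $\Pr(\mathcal E(a)\le A\ln a)\ge\eta$. Fix such an $a$, and split the arrivals into two independent Poisson halves.

With probability at least $1-e^{-\lambda\eta/2}$, the first half contains a message born in slot $0$ with $\mathcal E(a)\le A\ln a$. Tag one such message. It transmits in at most $k=A\ln a/\gamma$ of the first $a$ slots, and each of these slots $t$ satisfies $t\ge a_0$.

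For each such $t$, count the second-half messages born in slot $t-a_0$ with $P(a_0)>0$. They make their first transmission in slot $t$, so they are present there. The counts are independent Poisson variables with a fixed mean $\lambda_0>0$.

If every count is at least $\ell=\lceil A\ln a/(\gamma\underline s)\rceil$, the tagged message earns at most $A\ln a/(1+\ell\gamma)<\underline s$ in the first $a$ slots. Then $\mathsf B>a$. This has conditional probability at least

$$
\big(e^{-\lambda_0}\lambda_0^{\ell}/\ell!\big)^{k}=\exp\big(-O((\ln a)^2\ln\ln a)\big). \qquad ∎
$$

One case remains open. With finitely many fade levels, we have not excluded a stable policy above the one-nat limit that is neither diffuse nor covered by Theorem 5.1. If it uses finitely many power levels, its busy periods must have the heavy tail given in Corollary 5.2.

## References

[1] İ. E. Telatar and R. G. Gallager, "Combining queueing theory with information theory for multiaccess," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 6, 1995.

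[2] K. C. V. Kalyanarama Sesha Sayee and U. Mukherji, "Stability of scheduled multi-access communication over quasi-static flat fading channels with random coding and independent decoding," arXiv:cs/0506077, 2005.

[3] A. AlAmmouri, J. G. Andrews and F. Baccelli, "Stability and metastability of traffic dynamics in uplink random access networks," arXiv:1906.04683, 2019.

[4] S. Ghez, S. Verdú and S. C. Schwartz, "Stability properties of slotted Aloha with multipacket reception capability," *IEEE Trans. Autom. Control*, vol. 33, no. 7, 1988.

[5] F. P. Kelly and I. M. MacPhee, "The number of packets transmitted by collision detect random access schemes," *Ann. Probab.*, vol. 15, no. 4, 1987.

[6] D. J. Aldous, "Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels," *IEEE Trans. Inf. Theory*, vol. 33, no. 2, 1987.

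[7] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.

[8] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[9] G. Caire and D. Tuninetti, "The throughput of hybrid-ARQ protocols for the Gaussian collision channel," *IEEE Trans. Inf. Theory*, vol. 47, no. 5, 2001.

[10] L. A. Goldberg, P. D. MacKenzie, M. Paterson and A. Srinivasan, "Contention resolution with constant expected delay," *J. ACM*, vol. 47, no. 6, 2000.
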